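\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}[2]{K(#1\,\|\,#2)}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Jb}{\bar J}

\begin{document}

\title[Hypermixing of Gibbs processes]{Hypermixing of Gibbs Processes and the Phase Diagram of Long-Range Ising Chains}
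\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su and Mukherjee study generalized Bayesian posteriors for two classes of models, hypermixing processes and Gibbs processes. They note that of the two inequalities (H-1) and (H-2) defining hypermixing, the posterior needs only the first. We ask which Gibbs processes satisfy these inequalities. For ferromagnetic Ising chains with arbitrary summable couplings $J_n$ we give a complete answer. Condition (H-1) holds everywhere in the phase diagram except on the coexistence line and at its critical endpoint. Hypermixing holds if and only if $\sum_{n\ge\ell}J_n=o(1/\ell)$, whatever the temperature and the field. We also show that Gibbs processes with H\"older potentials on mixing shifts of finite type are always hypermixing. The positive results come from one inequality, valid on Polish state spaces: relative entropy is superadditive over any number of blocks of any size, up to a factor $1+O(\tau)$, where $\tau$ bounds the total conditional influence on a single site of the sites in other blocks.
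\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study when a Gibbs process is hypermixing. Hypermixing was introduced by Chiyonobu and Kusuoka \cite{CK} and consists of two conditions. The first, (H-1), is a H\"older inequality
\[
\E\prod_{k=1}^n|f_k|\le\prod_{k=1}^n\|f_k\|_{\alpha(\ell)}
\]
for functions of time intervals that are at least $\ell$ apart. The exponent may not depend on the number or the lengths of the intervals, and it must tend to $1$ as $\ell\to\infty$. The second, (H-2), is a covariance bound in $L^{1+O(1/\ell)}$.

The question is suggested by the work of Su and Mukherjee \cite{SM} on posterior consistency. They treat hypermixing processes and Gibbs processes as separate examples, with separate proofs. They observe that (H-1) is the only half of hypermixing that the posterior requires. They verify it for Markov processes through hypercontractivity, and they point out that no comparable tool is available for other systems. This leaves open how their two classes are related, and how much is gained by dropping (H-2).

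We show that their Gibbs processes are in fact hypermixing, and that dropping (H-2) gains a great deal once the interaction has long range. For a ferromagnetic chain, hypermixing is a restriction on the tail of the interaction alone, and it excludes every interaction that has a phase transition. Condition (H-1) allows every summable interaction and fails exactly where the transition takes place.

The main tool is a criterion for (H-1) that uses no Markov property. It reduces an inequality for arbitrary functions of arbitrarily many blocks to an estimate for two sites.

\subsection{Connections to previous work}

The standard examples of hypermixing processes are hypercontractive Markov processes, their finite-memory variants, and certain Gaussian processes \cite{CK,DS}. Bryc and Dembo \cite{BD} relate large deviations to other mixing conditions. Posterior consistency for Gibbs processes with H\"older potentials is due to McGoff, Mukherjee and Nobel \cite{MMN}.

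Condition (H-1) is an inequality of Brascamp--Lieb type, and we use the duality between such inequalities and entropy inequalities \cite{CC}. For Gaussian vectors the best exponent is determined by the covariance matrix \cite{CDP}. The closest general result that we know is Peyre's tensorization theorem \cite{Pe}. It bounds the maximal correlation between two families of variables in terms of conditional correlations between single variables. Our Theorem \ref{thm:block} has a hypothesis of the same form. Its conclusion concerns relative entropy instead of variance, so Hilbert space geometry is not available in the proof.

For spin systems, entropy factorization and approximate subadditivity have been derived from spatial mixing and from spectral independence \cite{CP,BCCPSV}. For the Ising model, a logarithmic Sobolev inequality holds above the critical temperature \cite{BaDa}. These results give bounded constants, whereas (H-1) needs a constant that tends to $1$. The two-block estimates used in \cite{CP} do have such constants, but they assume that the joint law of two entire blocks is uniformly close to a product. That assumption fails at every separation for the chains with $J_n=|n|^{-a}$, $a\le2$. We are not aware of an earlier proof of (H-1) for these chains at any temperature.

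Several ideas in the proofs are borrowed. Influences under conditioning, and revealing coordinates in a random order, are basic to \cite{ALO,CE}. The window argument of Section \ref{sec:ising} follows Simon \cite{Si} and Dobrushin and Shlosman \cite{DoSh}. Requiring mixing only for sets of regular shape goes back to Martinelli and Olivieri \cite{MO}. In zero field we rely on the correlation inequality of Ding, Song and Sun \cite{DSS}. The coupling in Section \ref{sec:sft} is adapted from \cite{BFG}.

\subsection{Overview}

Section \ref{sec:setting} contains the definitions and the main results. Section \ref{sec:framework} proves the entropy inequality and derives the criterion for hypermixing. Sections \ref{sec:ising} and \ref{sec:sft} apply the criterion to ferromagnetic chains and to shifts of finite type. After a discussion, the appendices state the published results that we use and give one deferred proof.

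\section{The setting}\label{sec:setting}

Let $\cS$ be a Polish space and let $X=(X_i)_{i\in\ZZ}$ be a stationary $\cS$-valued process with law $\mu$. A one-sided stationary process is identified with its two-sided extension.

\subsection{Hypermixing processes}

Functions $f_1,\dots,f_n$ of $X$ are \emph{$\ell$-separated} if each $f_k$ depends only on the coordinates in a finite interval $I_k$, and these intervals are at mutual distance at least $\ell$. For an integer $\ell\ge1$, let $\alpha(\ell)\in[1,\infty]$ be the least exponent such that
\begin{equation}\label{eq:holder}
\|f_1\cdots f_n\|_{L^1(\mu)}\le\prod_{k=1}^n\|f_k\|_{L^{\alpha(\ell)}(\mu)}
\end{equation}
for all $n$ and all bounded measurable $\ell$-separated functions.

\begin{definition}[\cite{CK,DS}]
The process satisfies (H-1) if $\alpha(\ell)\to1$. It satisfies (H-2) if there are non-increasing $\beta(\ell)\ge1$ and $\gamma(\ell)\to0$, with $\ell(\beta(\ell)-1)$ bounded, such that
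\[
|\Cov_\mu(f,g)|\le\gamma(\ell)\|f\|_{L^{\beta(\ell)}(\mu)}\|g\|_{L^{\beta(\ell)}(\mu)}
\]
for all large $\ell$ and all bounded $\ell$-separated $f,g$. It is \textbf{hypermixing} if it satisfies both conditions.
\end{definition}

Both inequalities extend to unbounded functions and intervals by approximation. Taking $f_k=e^{sY_k}$ in \eqref{eq:holder} and expanding at $s=0$ shows that, if $\alpha(\ell)<\infty$, then
\begin{equation}\label{eq:var}
\Var\Big(\sum_kY_k\Big)\le\alpha(\ell)\sum_k\Var(Y_k)
\end{equation}
for bounded $\ell$-separated $Y_k$. In particular, the maximal correlation across a gap of length $\ell$ is at most $\alpha(\ell)-1$.

\subsection{Gibbs processes}

We consider two classes.

\emph{Ferromagnetic chains.} Let $\cS=\{-1,1\}$. Fix a field $H\in\mathbb R$, a temperature $T>0$, and couplings $J_n=J_{-n}\ge0$ with $J_0=0$ and $\|J\|_1=\sum_{n\in\ZZ}J_n<\infty$. For a finite set $\Delta\subset\ZZ$ and $\xi\in[-1,1]^{\ZZ\setminus\Delta}$, define a probability measure on $\cS^\Delta$ by
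\[
\mu_\Delta^\xi(\sigma)\propto\exp\frac1T\bigg(\sum_{\{x,y\}\subset\Delta}J_{x-y}\sigma_x\sigma_y+\sum_{x\in\Delta}\Big(H+\sum_{y\notin\Delta}J_{x-y}\xi_y\Big)\sigma_x\bigg).
\]
We write $\mu_\Delta^0$ and $\mu_\Delta^+$ when $\xi\equiv0$ and $\xi\equiv1$. A Gibbs measure is a law whose conditional distribution on each finite $\Delta$, given the outside configuration $\xi$, is $\mu_\Delta^\xi$. The critical temperature $T_c$ is the supremum of those $T$ for which $\lim_{\Delta\uparrow\ZZ}\int\sigma_0\,d\mu_\Delta^+>0$ at $H=0$, with $T_c=0$ if there are none. We put
\[
\Jb(t)=\sum_{n\ge t}J_n,\qquad t>0.
\]

\emph{Shifts of finite type.} Let $\cS$ be finite, and let the admissible sequences be defined by a $0$--$1$ transition matrix with a strictly positive power. Given a H\"older potential $\phi$ on one-sided admissible sequences, its Gibbs process is the stationary process supported on these sequences for which $\mu[x_0\cdots x_{t-1}]$ is within constant factors of $\exp(\sum_{s<t}\phi(\Phi^sx)-\mathcal Pt)$. Here $\Phi$ is the shift and $\mathcal P$ is the pressure \cite{Bo}. This is the class studied in \cite{MMN,SM}.

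\subsection{Main results}

Let $D$ be a finite set of sites, and let $i,j\notin D$ be distinct. We write $\psi(i,j\mid D)$ for the least $c\in[0,\infty]$ such that, almost surely, the conditional law of $(X_i,X_j)$ given $X_D$ has a density in $[1-c,1+c]$ with respect to the product of its marginals. A finite subset of $\ZZ$ is \emph{$\ell$-sparse} if it is a union of intervals at mutual distance at least $\ell$. The intervals may have any length, and the empty set is allowed.

\begin{assumption}[Summable influence]\label{ass}
There are an integer $\ell_0\ge1$ and a summable nonnegative sequence $(\psi_n)_{n\ge\ell_0}$ such that $\psi(i,j\mid D)\le\psi_{|i-j|}$ whenever $D$ is $\ell_0$-sparse, $i,j\notin D$ and $|i-j|\ge\ell_0$. We then write $\tau(\ell)=2\sum_{n\ge\ell}\psi_n$ for $\ell\ge\ell_0$.
\end{assumption}

\begin{theorem}\label{thm:criterion}
Under Assumption \ref{ass}, condition \textup{(H-1)} holds, and
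\[
\alpha(\ell)\le1+5\tau(\ell)\qquad\text{whenever }\tau(\ell)\le1/4.
\]
If in addition $\tau(\ell)=o(1/\ell)$, the process is hypermixing.
\end{theorem}

The next theorem makes no monotonicity or regularity assumption on the couplings.

\begin{theorem}\label{thm:ising}
Let $\mu$ be a stationary Gibbs measure of a ferromagnetic chain.
\begin{enumerate}
\item[(a)] Condition \textup{(H-1)} holds if and only if $H\ne0$ or $T>T_c$. If $H=0$ and $T\le T_c$, then $\alpha(\ell)=\infty$ for every $\ell$.
\item[(b)] The process is hypermixing if and only if $\Jb(\ell)=o(1/\ell)$.
\item[(c)] Suppose that $H\ne0$ or $T>T_c$. Then $\alpha(\ell)-1\ge c\,\Jb(3\ell)$ for some $c>0$ and all $\ell$. If $\Jb(\ell)=O(\ell^{-s})$ for some $s>0$, then $\alpha(\ell)-1=O(\ell^{-s})$.
\end{enumerate}
\end{theorem}

\begin{example}[Dyson chains]\label{ex:dyson}
Let $J_n=|n|^{-a}$ with $a>1$. Here $T_c>0$ exactly when $a\le2$ \cite{Dy,FS}. The chain is hypermixing exactly when $a>2$. For every $a>1$, if $H\ne0$ or $T>T_c$, the optimal exponent satisfies
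\[
\alpha(\ell)-1\asymp\ell^{1-a}\qquad(\ell\to\infty).
\]
For $1<a\le2$ these processes therefore satisfy (H-1) but not (H-2).
\end{example}

\begin{theorem}\label{thm:sft}
The Gibbs process of a H\"older potential on a mixing shift of finite type is hypermixing, and $\alpha(\ell)-1$ decays exponentially.
\end{theorem}

\subsection{Notations}

We write $\KL{\cdot}{\cdot}$ for relative entropy. For a signed measure $\zeta$, $|\zeta|$ is its variation measure and $\|\zeta\|$ is the total mass of $|\zeta|$. Pinsker's inequality then reads $\|p-q\|^2\le2\KL pq$.

For a law $\lambda$ on a product space, $\lambda_A$ is its marginal on the coordinates in $A$. For $i\notin A$, $\lambda_i^A$ is the conditional law of $X_i$ given $X_A$, regarded as a random measure. Thus $\psi(i,j\mid D)\le c$ is equivalent to
\begin{equation}\label{eq:psi}
\big|\mu_i^{D\cup\{j\}}-\mu_i^D\big|\le c\,\mu_i^D\qquad\mu\text{-almost surely}.
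\end{equation}

\section{An entropy framework for hypermixing}\label{sec:framework}

\subsection{The block entropy inequality}

Stationarity plays no role in the following inequality. Let $V$ be a finite set, partitioned into blocks $V_1,\dots,V_n$, each with a linear order. For $i\in V$, let $k(i)$ be the index of its block and let $P_i$ be the set of its predecessors in that block. A subset of $V$ is \emph{initial} if it meets every block in an initial segment, possibly empty.

\begin{theorem}\label{thm:block}
Let $\mu$ be a probability measure on $\cS^V$. Let $(\psi_{ij})$ be a symmetric nonnegative matrix with row sums at most $\tau<1$, and with $\psi_{ij}=0$ when $k(i)=k(j)$. Suppose that $\psi(i,j\mid D)\le\psi_{ij}$ whenever $k(i)\ne k(j)$ and $D$ is an initial set with $D\cap V_{k(i)}=P_i$ and $D\cap V_{k(j)}=P_j$. Then every probability measure $\lambda$ on $\cS^V$ satisfies
\begin{equation}\label{eq:block}
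\sum_{k=1}^n\KL{\lambda_{V_k}}{\mu_{V_k}}\le\Big(1+\frac{2\tau e^\tau}{(1-\tau)^2}\Big)\KL\lambda\mu.
\end{equation}
\end{theorem}

Nothing is assumed about the dependence inside a block.

\subsection{The structure of the proof}

We may assume that $\KL\lambda\mu<\infty$. Then $\lambda\ll\mu$, so statements that hold $\mu$-almost surely also hold $\lambda$-almost surely, and $\lambda_j^A\ll\mu_j^A$ almost surely. Define
\[
\delta_i^A=\lambda_i^A-\mu_i^A,\qquad d_i(A)=\E_\lambda\KL{\lambda_i^A}{\mu_i^A},\qquad e_i(A)=\big(\E_\lambda\|\delta_i^A\|^2\big)^{1/2}.
\]
These quantities are finite, and $e_i(A)^2\le2d_i(A)$. For $R\subset\{1,\dots,n\}$, put
\[
B_i(R)=P_i\cup\bigcup_{k\in R\setminus\{k(i)\}}V_k.
\]
Let $\E_t$ denote the average over a random set $R$ that contains each index independently with probability $t$. The chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
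\sum_k\KL{\lambda_{V_k}}{\mu_{V_k}}=\sum_id_i(P_i),\qquad\KL\lambda\mu=\int_0^1\cE(t)\,dt,
\end{equation}
where $\cE(t)=\sum_i\E_t\,d_i(B_i(R))$. For the second identity, give the blocks independent uniform labels in $[0,1]$, apply the chain rule with the blocks in the order of their labels, and average. Given that the block of $i$ has label $t$, each other block precedes it independently with probability $t$.

We compare the two expressions in \eqref{eq:chain} in two steps.
\begin{enumerate}
\item We bound the effect of shrinking a conditioning set in terms of the discrepancies $\delta_j$ at the sites that are removed.
\item We show that, after averaging over $R$, these discrepancies satisfy a closed system of linear inequalities.
\end{enumerate}

\subsection{Shrinking a conditioning set}

\begin{lemma}\label{lem:shrink}
Let $D\subset B$ be initial sets that both meet $V_{k(i)}$ in $P_i$. List $B\setminus D$ as $j_1,\dots,j_m$, respecting the order within each block. Put $D_r=D\cup\{j_1,\dots,j_r\}$ and
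\[
Z=\sum_{r=1}^m\psi_{ij_r}\,\E_\lambda\big[\|\delta_{j_r}^{D_{r-1}}\|\bigm|X_D\big].
\]
Then
\begin{align}
e_i(D)&\le e_i(B)+\|Z\|_{L^2(\lambda)},\label{eq:e}\\
d_i(D)&\le d_i(B)+e^\tau\|Z\|_{L^2(\lambda)}\,e_i(D).\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
Fix $r$, and write $j=j_r$ and $A=D_{r-1}$. For a Borel set $E\subset\cS$, the function $\mu_i^{A\cup\{j\}}(E)-\mu_i^A(E)$ of $(X_A,X_j)$ has integral zero in $X_j$ with respect to $\mu_j^A$. By \eqref{eq:psi}, its absolute value is at most $\psi_{ij}\mu_i^A(E)$. Its integral with respect to $\lambda_j^A$ equals its integral with respect to $\delta_j^A$. Hence the signed measure $\zeta_r=\E_\lambda[\mu_i^{D_r}\mid X_{D_{r-1}}]-\mu_i^{D_{r-1}}$ satisfies
\[
|\zeta_r|\le\psi_{ij_r}\|\delta_{j_r}^{D_{r-1}}\|\,\mu_i^{D_{r-1}}.
\]
Iterating \eqref{eq:psi} also gives $(1-\tau)\mu_i^D\le\mu_i^{D_r}\le e^\tau\mu_i^D$ for every $r$.

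Write $p=\lambda_i^D$, $q=\mu_i^D$ and $\bar q=\E_\lambda[\mu_i^B\mid X_D]$. Since $\bar q-q=\sum_r\E_\lambda[\zeta_r\mid X_D]$, we obtain
\[
\|\bar q-q\|\le Z,\qquad|\bar q-q|\le e^\tau Z\,q.
\]
By the tower property, $p=\E_\lambda[\lambda_i^B\mid X_D]$. Therefore $\delta_i^D=\E_\lambda[\delta_i^B\mid X_D]+(\bar q-q)$, and \eqref{eq:e} follows from the inequalities of Jensen and Minkowski.

Let $u=d\bar q/dq-1$. Then $\log(1+u)$ is bounded, $\int u\,dq=0$ and $|u|\le e^\tau Z$. Consequently
\[
\KL pq-\KL p{\bar q}=\int\log(1+u)\,dp\le\int u\,d(p-q)\le e^\tau Z\,\|\delta_i^D\|.
\]
Joint convexity of relative entropy gives $\E_\lambda\KL p{\bar q}\le d_i(B)$. Taking expectations and using the Cauchy--Schwarz inequality proves \eqref{eq:d}.
\end{proof}

\subsection{Averaging over the blocks}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $\cD_i(R)$ be the family of initial sets $D$ with $P_i\subset D\subset B_i(R)$. Define
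\begin{gather*}
a_i(R)=e_i(B_i(R)),\qquad M_i(R)=\max_{D\in\cD_i(R)}e_i(D),\\
W_i(R)=\sum_j\psi_{ij}\,\one_{\{k(j)\in R\}}\,M_j(R\cup\{k(i)\}).
\end{gather*}
Note that $M_j(R)$ does not depend on whether $k(j)\in R$.

Apply Lemma \ref{lem:shrink} with $D\in\cD_i(R)$ and $B=B_i(R)$. Each $j_r$ belongs to a block indexed by $R\setminus\{k(i)\}$. The set $D_{r-1}$ is initial, meets that block in $P_{j_r}$, and meets only blocks indexed by $R\cup\{k(i)\}$. Thus $D_{r-1}\in\cD_{j_r}(R\cup\{k(i)\})$, which gives $\|Z\|_{L^2(\lambda)}\le W_i(R)$. Maximizing \eqref{eq:e} over $D$, and taking $D=P_i$ in \eqref{eq:d}, we find
\begin{align}
M_i(R)&\le a_i(R)+W_i(R),\label{eq:M}\\
d_i(P_i)&\le d_i(B_i(R))+e^\tau W_i(R)M_i(R).\label{eq:dP}
\end{align}

Fix $t\in(0,1)$, and let $k(i)\ne k(j)$. The variable $M_j(R\cup\{k(i)\})$ is independent of each of the events $\{k(i)\in R\}$ and $\{k(j)\in R\}$, and both events have probability $t$. We may therefore exchange them:
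\begin{align*}
\E_t\big[\one_{\{k(j)\in R\}}M_j(R\cup\{k(i)\})^2\big]&=\E_t\big[\one_{\{k(i)\in R\}}M_j(R\cup\{k(i)\})^2\big]\\
&=\E_t\big[\one_{\{k(i)\in R\}}M_j(R)^2\big]\le\E_tM_j^2.
\end{align*}
By Minkowski's inequality, $(\E_tW_i^2)^{1/2}\le\sum_j\psi_{ij}(\E_tM_j^2)^{1/2}$.

Write $\|Y\|_t^2=\sum_i\E_tY_i^2$. The matrix $(\psi_{ij})$ has $\ell^2$ operator norm at most $\tau$, so $\|W\|_t\le\tau\|M\|_t$. Then \eqref{eq:M} gives $\|M\|_t\le\|a\|_t/(1-\tau)$, and Pinsker's inequality gives $\|a\|_t^2\le2\cE(t)$. Summing \eqref{eq:dP} over $i$ and averaging over $R$ yields
\[
\sum_id_i(P_i)\le\cE(t)+e^\tau\|W\|_t\|M\|_t\le\Big(1+\frac{2\tau e^\tau}{(1-\tau)^2}\Big)\cE(t).
\]
Integrate over $t$ and use \eqref{eq:chain}.
\end{proof}

\subsection{The hypermixing inequalities}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Fix $\ell\ge\ell_0$ with $\tau(\ell)\le1/4$. Let $V_1,\dots,V_n$ be intervals at mutual distance at least $\ell$, each ordered from left to right. Every initial set is $\ell_0$-sparse. So Theorem \ref{thm:block} applies to the marginal of $\mu$ on their union, with $\psi_{ij}=\psi_{|i-j|}$ for sites in different blocks and with $\tau=\tau(\ell)$. Since $2e^{1/4}(4/3)^2<5$, the constant in \eqref{eq:block} is at most $\alpha=1+5\tau(\ell)$.

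Let $f_k$ be a function of $X_{V_k}$ that is bounded above and below by positive constants, and let $d\lambda\propto\prod_kf_k\,d\mu$. Then
\begin{align*}
\log\int\prod_kf_k\,d\mu&=\sum_k\int\log f_k\,d\lambda-\KL\lambda\mu\\
&\le\frac1\alpha\sum_k\Big(\int\log f_k^\alpha\,d\lambda_{V_k}-\KL{\lambda_{V_k}}{\mu_{V_k}}\Big)\le\frac1\alpha\sum_k\log\int f_k^\alpha\,d\mu,
\end{align*}
by the variational formula for relative entropy. For general bounded $f_k$, apply this to $|f_k|+\epsilon$ and let $\epsilon\to0$. This proves the first assertion.

For (H-2), let $f$ and $g$ depend on finite intervals $I\subset(-\infty,0]$ and $I'\subset[\ell,\infty)$. For $j\in I'$, let $P_j=I'\cap(-\infty,j)$. Add the sites of $I$ to $P_j$ from left to right, applying \eqref{eq:psi} at each step. This shows that $\mu_j^{I\cup P_j}$ has a density $1+r_j$ with respect to $\mu_j^{P_j}$, where $|r_j|\le2\tau(j)\le1/2$. By induction on $j$, the measure $\mu_{I\cup I'}$ is equivalent to $\mu_I\otimes\mu_{I'}$, with density $\rho=\prod_{j\in I'}(1+r_j)$.

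For almost every fixed $x_I$, the partial products $\rho_j$ form a martingale under $\mu_{I'}$ that starts at $1$. We use Theorem \ref{thm:rio} with exponent $\ell+1$. With norms in $L^{\ell+1}(\mu_{I'})$, it gives
\[
\|\rho_j\|^2\le(1+4\ell\tau(j)^2)\|\rho_{j-1}\|^2,\qquad\|\rho_j-1\|^2\le\|\rho_{j-1}-1\|^2+4\ell\tau(j)^2\|\rho_{j-1}\|^2.
\]
Hence
\[
\|\rho-1\|^2\le\exp\Big(4\ell\sum_{j\ge\ell}\tau(j)^2\Big)-1=:\gamma_0(\ell)^2.
\]
H\"older's inequality now gives $|\Cov_\mu(f,g)|\le\gamma_0(\ell)\|f\|_{L^1(\mu)}\|g\|_{L^{1+1/\ell}(\mu)}$. If $\tau(j)=o(1/j)$, then $\gamma_0(\ell)\to0$. So (H-2) holds with $\beta(\ell)=1+1/\ell$ and $\gamma(\ell)=\sup_{m\ge\ell}\gamma_0(m)$.
\end{proof}

\subsection{The relative entropy rate}

We record what the inequality says about the divergence term in the variational formula of \cite{SM}. Let $(\mathcal Y,\Psi,\nu)$ be a probability-preserving system on a Polish space. Let $\lambda$ be a $(\Phi\times\Psi)$-invariant law of $(X,Y)$ with $Y$-marginal $\nu$. Denote by $K_t(\lambda)$ the relative entropy of the law of $(X_0,\dots,X_{t-1},Y)$ under $\lambda$ with respect to its law under $\mu\otimes\nu$. Put $h(\lambda\,\|\,\mu\otimes\nu)=\liminf_tK_t(\lambda)/t$. Su and Mukherjee derive a bound of the following form from (H-1).

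\begin{corollary}
Under Assumption \ref{ass}, if $\tau(\ell)\le1/4$, then for all $r\ge1$, $\nu$ and $\lambda$,
\[
K_r(\lambda)\le(1+5\tau(\ell))\,(r+\ell)\,h(\lambda\,\|\,\mu\otimes\nu).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:block} to the conditional law of $X$ given $Y$, with the blocks $V_k=k(r+\ell)+[0,r)$ for $0\le k<n$, and integrate over $Y$. The $k$th term on the left becomes the relative entropy for the pair $(X_{V_k},Y)$. It is at least the relative entropy for $(X_{V_k},\Psi^{k(r+\ell)}Y)$, which equals $K_r(\lambda)$ by invariance. Thus $nK_r(\lambda)\le(1+5\tau(\ell))K_{n(r+\ell)}(\lambda)$. Let $n\to\infty$, using that $K_t$ is non-decreasing in $t$.
\end{proof}

For a Dyson chain with $H\ne0$ or $T>T_c$, Proposition \ref{prop:influence} below and the choice $\ell=\lceil r^{1/a}\rceil$ give
\[
K_r(\lambda)/r\le\big(1+Cr^{-(a-1)/a}\big)\,h(\lambda\,\|\,\mu\otimes\nu)
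\]
for large $r$, uniformly in $\nu$ and $\lambda$. There is no additive boundary term, so the bound remains informative when the entropy rate is arbitrarily small.

\section{Example: ferromagnetic chains}\label{sec:ising}

In this section we prove Theorem \ref{thm:ising}. In the formulas we absorb $1/T$ into $J$ and $H$. Every one-site conditional probability, in finite or infinite volume, is then at least
\[
b=\big(1+e^{2(|H|+\|J\|_1)}\big)^{-1}.
\]
We call the parameters \emph{regular} if $H\ne0$ or $T>T_c$. For regular parameters the Gibbs measure is unique, so it is the limit of $\mu^0_{[-N,N]}$. The facts about the Ising model that we use are stated in Appendix \ref{app:ising}.

\subsection{Covariances in a window}

\begin{lemma}\label{lem:window}
For regular parameters there is an even summable function $g:\ZZ\to[0,\infty)$ with the following property. If $\Delta$ is a union of at most two finite intervals and $\xi\in[-1,1]^{\ZZ\setminus\Delta}$, then
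\[
0\le\Cov_{\mu_\Delta^\xi}(\sigma_x,\sigma_y)\le g(x-y)\qquad(x,y\in\Delta).
\]
\end{lemma}

\begin{proof}
The lower bound is the FKG inequality. If $T>T_c$, the Ding--Song--Sun inequality lets us take $g=G$, the zero-field two-point function. This is summable by Theorem \ref{thm:sharp}. By symmetry, it remains to treat $H>0$.

Let $g_0(x-y)$ be the limit, as $\Lambda\uparrow\ZZ$, of the covariance of $\sigma_x$ and $\sigma_y$ in $\Lambda$ with plus boundary condition and uniform field $H/2$. By the GHS inequality this covariance increases with $\Lambda$, since removing a site amounts to raising its field to $+\infty$. Its sum over $y\in\Lambda$ is the derivative of the mean of $\sigma_x$ with respect to the uniform field. On $[0,\infty)$ that mean is concave in the field and takes values in $[0,1]$. Its derivative at $H/2$ is therefore at most $2/H$, and so $\sum_ng_0(n)\le2/H$.

Next, changing the field at one site $z$ by $\eta$ multiplies each covariance by at most $e^{2|\eta|}$. To see this, let $p_\pm$ be the probabilities of $\sigma_z=\pm1$. Conditioning on $\sigma_z$ gives
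\[
\Cov(\sigma_x,\sigma_y)=p_+C_++p_-C_-+p_+p_-m_xm_y.
\]
Here $C_\pm$ are the conditional covariances, and $m_x$ is the difference between the conditional means of $\sigma_x$ given $\sigma_z=1$ and given $\sigma_z=-1$. These quantities are nonnegative by FKG and do not depend on the field at $z$. The logarithmic derivatives of $p_+$, $p_-$ and $p_+p_-$ with respect to that field are at most $2$ in absolute value, which proves the claim.

Choose $r$ with $4\Jb(r)\le H/2$. The effective field of $\mu_\Delta^\xi$ at $x$ satisfies
\begin{equation}\label{eq:field}
H+\sum_{y\notin\Delta}J_{x-y}\xi_y\ge\frac H2+\sum_{y\notin\Delta}J_{x-y}
\end{equation}
whenever $x$ is at distance at least $r$ from $\ZZ\setminus\Delta$. There are at most $4r$ other sites in $\Delta$. Raise the field at each of them by $2\|J\|_1$. All fields are then at least the right-hand side of \eqref{eq:field}, so by GHS the covariances are at most $g_0$. By the preceding paragraph we may take $g=e^{16r\|J\|_1}g_0$.
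\end{proof}

\subsection{Influence under sparse conditioning}

\begin{proposition}\label{prop:influence}
For regular parameters, Assumption \ref{ass} holds. Given $s>0$, the sequence $(\psi_n)$ can be chosen so that $\Jb(t)=O(t^{-s})$ implies $\tau(\ell)=O(\ell^{-s})$, and $\Jb(t)=o(t^{-s})$ implies $\tau(\ell)=o(\ell^{-s})$.
\end{proposition}

\begin{proof}
With $g$ as in Lemma \ref{lem:window} and an integer $L\ge1$, set
\[
w(y)=\one_{\{|y|>L\}}\sum_{|x|\le L}g(x)J_{x-y}.
\]
By dominated convergence, $\|w\|_1\to0$ as $L\to\infty$. Fix $L$ with $\|w\|_1\le2^{-s-1}$. Let $\ell_0=2L+1$, and define the even summable function
\[
F=\sum_{m\ge0}w^{*m}*\one_{[-L,L]}.
\]

Let $D$ be $\ell_0$-sparse, let $j\notin D$, and let $\Lambda=[-N,N]$ contain $D\cup\{j\}$. Condition $\mu_\Lambda^0$ on given values on $D$ and on $\sigma_j=\pm1$. The two resulting laws have a coupling with $\sigma^+\ge\sigma^-$. Extend both configurations by zero outside $\Lambda$, and put $f(u)=\PP(\sigma_u^+\ne\sigma_u^-)$. This function vanishes on $D$ and outside $\Lambda$.

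Suppose that $u\in\Lambda\setminus D$ and $|u-j|>L$. The window $[u-L,u+L]$ meets at most one of the intervals of $D$. Thus $\Delta=([u-L,u+L]\cap\Lambda)\setminus D$ is a union of at most two intervals. Let $m(\xi)$ be the mean of $\sigma_u$ under $\mu_\Delta^\xi$. For $|y-u|>L$, Lemma \ref{lem:window} gives
\[
\frac{\partial m}{\partial\xi_y}=\sum_{x\in\Delta}J_{x-y}\Cov_{\mu_\Delta^\xi}(\sigma_u,\sigma_x)\le w(y-u).
\]
At all other sites outside $\Delta$, the two configurations agree. Hence
\[
2f(u)=\E\big[m(\sigma^+)-m(\sigma^-)\big]\le2\sum_yw(y-u)f(y).
\]
It follows that $f\le\one_{[j-L,j+L]}+w*f$ on all of $\ZZ$. Since $f$ is bounded and $\|w\|_1<1$, iteration gives $f(i)\le F(i-j)$.

Let $N\to\infty$. Given $X_D$, changing $X_j$ changes the conditional probability of either value of $X_i$ by at most $F(i-j)$. Since these probabilities are at least $b$, Assumption \ref{ass} holds with $\psi_n=F(n)/b$.

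For the rates, let $\bar F(t)=\sum_{|n|\ge t}F(n)$. From $F=\one_{[-L,L]}+w*F$ we obtain, for real $t\ge4L$,
\[
\bar F(t)\le\|w\|_1\bar F(t/2)+\|F\|_1\sum_{|y|\ge t/2}w(y)\le\|w\|_1\bar F(t/2)+2\|F\|_1\|g\|_1\Jb(t/4).
\]
So $v(t)=t^s\bar F(t)$ is bounded on $(0,4L]$ and satisfies $v(t)\le\frac12v(t/2)+Ct^s\Jb(t/4)$ for $t\ge4L$. If the last term is bounded, then $v$ is bounded. If it tends to zero, then also $\limsup v\le\frac12\limsup v$, and so $v(t)\to0$.
\end{proof}

\subsection{The coexistence line}

\begin{proof}[Proof of Theorem \ref{thm:ising}(a)]
For regular parameters, (H-1) follows from Proposition \ref{prop:influence} and Theorem \ref{thm:criterion}.

Now let $H=0$, and suppose that $\alpha=\alpha(\ell)<\infty$ for some $\ell$. We show that $T>T_c$. Write $S_N=\sigma_1+\dots+\sigma_N$, and let $\langle\cdot\rangle_N$ denote expectation under $\mu^0_{[1,N]}$. Take $s\ne0$ with $s\,\E_\mu\sigma_0\le0$. Apply H\"older's inequality over the residue classes modulo $\ell$, then \eqref{eq:holder} within each class, and then Hoeffding's lemma. This gives
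\[
\E_\mu e^{sS_N}\le\big(\E_\mu e^{\alpha\ell s\sigma_0}\big)^{N/(\alpha\ell)}\le e^{N\alpha\ell s^2/2}.
\]
The couplings between $[1,N]$ and its complement sum to $2\sum_{m=1}^N\Jb(m)=o(N)$. Hence $\mu_{[1,N]}^\xi\ge e^{-o(N)}\mu_{[1,N]}^0$ uniformly in $\xi$.

The quantity $\langle e^{sS_N}\rangle_N$ is even in $s$. By Griffiths' inequalities it does not increase when couplings are deleted. Cutting $[1,kn]$ into $k$ intervals of length $n$ therefore gives, for fixed $n$,
\[
\langle e^{sS_n}\rangle_n^k\le\langle e^{sS_{kn}}\rangle_{kn}\le e^{o(k)+kn\alpha\ell s^2/2}.
\]
Let $k\to\infty$ and then $s\to0$. We obtain $\langle S_n^2\rangle_n\le\alpha\ell n$ for every $n$. By Griffiths' inequalities again, for fixed $r$ and $n>2r$,
\[
\langle S_n^2\rangle_n\ge(n-2r)\sum_{|x|\le r}\int\sigma_0\sigma_x\,d\mu^0_{[-r,r]}.
\]
Letting $n\to\infty$ and then $r\to\infty$ yields $\sum_xG(x)\le\alpha\ell$. By Theorem \ref{thm:sharp}, $T>T_c$.
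\end{proof}

\subsection{The tail of the interaction}

We need the following fact. For $J_n=o(n^{-2})$ it is contained in \cite{ACCN}. We give a proof under the tail hypothesis in Appendix \ref{app:deferred}.

\begin{lemma}\label{lem:notransition}
If $\Jb(\ell)=o(1/\ell)$, then $T_c=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ising}(b)]
Suppose that $\Jb(\ell)=o(1/\ell)$. By Lemma \ref{lem:notransition} the parameters are regular. Proposition \ref{prop:influence} with $s=1$ gives $\tau(\ell)=o(1/\ell)$, and Theorem \ref{thm:criterion} gives hypermixing.

Conversely, suppose that $\mu$ is hypermixing. By part (a) the parameters are regular. Let $I=[-3\ell,0]$ and $I'=[\ell,4\ell]$. Let $E_\pm$ be the event that all spins in $I$ equal $\pm1$, and define $E'_\pm$ likewise for $I'$. Each of these events has probability at least $b^{3\ell+1}$. For any signs $\epsilon,\epsilon'$, condition (H-2) gives
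\begin{equation}\label{eq:ratio}
\bigg|\frac{\mu(E_\epsilon\cap E'_{\epsilon'})}{\mu(E_\epsilon)\mu(E'_{\epsilon'})}-1\bigg|\le\gamma(\ell)\,b^{-(6\ell+2)(\beta(\ell)-1)}\longrightarrow0.
\end{equation}
Put $\Sigma_\ell=\sum_{x\in I,\,y\in I'}J_{x-y}$. We claim that
\begin{equation}\label{eq:cross}
\mu(E_+\cap E'_+)\,\mu(E_-\cap E'_-)\ge e^{4\Sigma_\ell}\,\mu(E_+\cap E'_-)\,\mu(E_-\cap E'_+).
\end{equation}
In finite volume, delete the couplings between $I$ and $I'$. The four functions inequality gives \eqref{eq:cross} for this model without the exponential factor. Restoring the couplings multiplies the weights of the two aligned events by $e^{\Sigma_\ell}$ and those of the other two by $e^{-\Sigma_\ell}$. Passing to infinite volume proves the claim.

By \eqref{eq:ratio} and \eqref{eq:cross}, $\Sigma_\ell\to0$. Each distance $n\in[2\ell,4\ell]$ occurs at least $\ell$ times between $I$ and $I'$. Hence $\sum_{2\ell\le n\le4\ell}J_n=o(1/\ell)$. Summing over the scales $\ell,2\ell,4\ell,\dots$ gives $\Jb(2\ell)=o(1/\ell)$, as required.
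\end{proof}

\subsection{The optimal exponent}

\begin{proof}[Proof of Theorem \ref{thm:ising}(c)]
The upper bound follows from Proposition \ref{prop:influence} and Theorem \ref{thm:criterion}.

For the lower bound, let $c_n=\Cov_\mu(\sigma_0,\sigma_n)$. By Lemma \ref{lem:window}, $c_n\ge0$ and $\chi=\sum_nc_n<\infty$. Fix $n\ne0$. In finite volume, condition on all spins other than $\sigma_0$ and $\sigma_n$, and let $p_{\pm\pm}\ge b^2$ be the conditional probabilities for this pair. The conditional covariance equals
\[
4(p_{++}p_{--}-p_{+-}p_{-+})=4p_{+-}p_{-+}(e^{4J_n}-1)\ge16b^4J_n.
\]
The two conditional means are increasing functions, so their covariance is nonnegative by FKG. Thus $c_n\ge16b^4J_n$.

Let $Y_k$ be the sum of the spins in the block $4k\ell+[1,3\ell]$. These variables are $\ell$-separated, and $\Var(Y_k)\le3\ell\chi$. If $|n|\ge3\ell$, then at least $2\ell$ sites $x$ of a given block have $x+n$ in another block. Apply \eqref{eq:var} to $Y_1,\dots,Y_m$ and let $m\to\infty$. This gives
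\[
\alpha(\ell)-1\ge\frac2{3\chi}\sum_{|n|\ge3\ell}c_n\ge\frac{64b^4}{3\chi}\,\Jb(3\ell).\qedhere
\]
\end{proof}

\section{Example: Gibbs processes on shifts of finite type}\label{sec:sft}

We now verify Assumption \ref{ass} for H\"older potentials. Fix $r\ge1$ such that all powers of the transition matrix from the $r$th onward are strictly positive. We use the distortion bounds (G1) and (G2) of Appendix \ref{app:gibbs}.

\subsection{A lower bound on conditional probabilities}

\begin{lemma}\label{lem:lower}
There is $b>0$ such that, for every finite set $A$ and every $i\notin A$, each conditional probability $\mu(X_i=a\mid X_A=z)$ is either zero or at least $b$.
\end{lemma}

\begin{proof}
Suppose that the probability is positive. Work with words on an interval containing $A$ and $[i-r,i+r]$. There is an admissible word $y$ with $y_A=z$ and $y_i=a$. Given any admissible word $x$ with $x_A=z$, put $a$ at position $i$ and repair the word to the right as follows. If $A$ contains a site $p\in(i,i+r]$, copy $y$ on $[i,p]$. Otherwise, insert an admissible path from $a$ to $x_{i+r}$. Repair it to the left in the same way.

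The new word is admissible and agrees with $z$ on $A$. By (G1), its probability is at least a fixed multiple of that of $x$. The map is at most $|\cS|^{2r+1}$-to-one, so summing over $x$ proves the lemma.
\end{proof}

\subsection{Exponential decay of influence}

\begin{proof}[Proof of Theorem \ref{thm:sft}]
Let $u,u'$ be words of equal length that end at position $0$ and agree in their last $m\ge0$ letters. Let $z$ prescribe values on a finite set $A\subset(0,\infty)$. Suppose that both $(u,z)$ and $(u',z)$ have positive probability, and let $p,p'$ be the corresponding conditional laws of $X_n$, where $n\ge0$. Let $\Gamma(m,n)$ be the supremum of $\frac12\|p-p'\|$ over all such choices, and put $\Gamma(n)=\Gamma(0,n)$. Then $\Gamma(m,n)\le\Gamma(n)\le1$, and $\Gamma(m,0)=0$ for $m\ge1$.

Let $m,n\ge1$. Apply (G2) to the numerator and the denominator of the conditional probabilities of $X_1$. It shows that the two conditional laws of $X_1$ can be coupled to agree with probability at least $1-\epsilon_m$, where $\epsilon_m=1-e^{-2C\theta^m}$. By stationarity,
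\[
\Gamma(m,n)\le(1-\epsilon_m)\Gamma(m+1,n-1)+\epsilon_m\Gamma(n-1).
\]
Iterating gives
\begin{equation}\label{eq:renew}
\Gamma(1,n)\le\sum_{m=1}^n\pi_m\Gamma(n-m),\qquad\pi_m=\epsilon_m\prod_{1\le k<m}(1-\epsilon_k).
\end{equation}
Here $\pi_m\le2C\theta^m$ and $\sum_m\pi_m=1-\prod_m(1-\epsilon_m)<1$.

Now let $m=0$ and $n\ge2r$. If $A$ contains a site $s\in[1,2r]$, the two conditioned processes agree at $s$. Otherwise take $s=r$. Every letter is then possible at $s$ under both conditions, so by Lemma \ref{lem:lower} the processes can be coupled to agree at $s$ with probability at least $b$. In either case, conditioning on both paths up to time $s$ gives
\begin{equation}\label{eq:restart}
\Gamma(n)\le\max_{1\le s\le2r}\big[(1-b)\Gamma(n-s)+b\,\Gamma(1,n-s)\big].
\end{equation}
Choose $\kappa\in(\theta,1)$ so close to $1$ that
\[
\kappa^{-2r}\Big(1-b+b\sum_m\pi_m\kappa^{-m}\Big)\le1.
\]
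The bound $\Gamma(n)\le\kappa^{n-2r}$ is trivial for $n\le2r$. It follows for all $n$ by induction from \eqref{eq:renew} and \eqref{eq:restart}.

Finally, let $D$ be finite and let $i<j$ lie outside $D$. The law of $X_j$ given $X_D$ and $X_i$ is a mixture of its laws given a long word ending at $i$ and the values on $D\cap(i,\infty)$. Changing $X_i$ therefore changes each conditional probability of $X_j$ by at most $\Gamma(j-i)$. If $\mu_j^D(a)=0$, then $\mu_j^{D\cup\{i\}}(a)=0$ almost surely, and otherwise $\mu_j^D(a)\ge b$. Hence $\psi(i,j\mid D)\le\kappa^{j-i-2r}/b$, and Theorem \ref{thm:criterion} completes the proof.
\end{proof}

\section{Discussion}

Both parts of Theorem \ref{thm:criterion} are sharp in order. For Dyson chains with regular parameters, Proposition \ref{prop:influence} gives $\tau(\ell)=O(\ell^{1-a})$, while $\alpha(\ell)-1\asymp\ell^{1-a}$. The case $a=2$ shows that $\tau(\ell)=O(1/\ell)$ does not imply (H-2). We do not know the best coefficient of $\tau$ in \eqref{eq:block} as $\tau\to0$. It lies between $1$ and $2$, the lower bound coming from two symmetric signs with correlation $\tau$.

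Theorem \ref{thm:block} does not use the geometry of $\ZZ$. For a translation-invariant summable ferromagnet on $\ZZ^d$ with $T>T_c$, the Ding--Song--Sun inequality bounds $\psi(i,j\mid D)$ by a constant multiple of $G(i-j)$ for every $D$. So \eqref{eq:holder} holds for arbitrary finite sets at mutual distance at least $\ell$, with exponent $1+O(\sum_{|x|\ge\ell}G(x))$. Our argument for $H\ne0$ and $T\le T_c$ is one-dimensional, because Lemma \ref{lem:window} uses that an interval has a boundary layer of bounded size.

On the coexistence line, our result shows only that posterior asymptotics cannot be obtained through (H-1). It does not say that the posterior is inconsistent there. We also leave open whether every potential with summable variations gives a hypermixing process.

\appendix

\section{Background material}

\subsection{A martingale inequality}

\begin{theorem}[\cite{Ri}]\label{thm:rio}
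Let $q\ge2$, and let $U,Y\in L^q$ be real random variables with $\E[Y\mid U]=0$. Then $\|U+Y\|_q^2\le\|U\|_q^2+(q-1)\|Y\|_q^2$.
\end{theorem}

\subsection{The Ising model}\label{app:ising}

The following statements hold for a finite Ising system with nonnegative pair couplings and site-dependent fields. For the first two, see \cite{FV}.
\begin{itemize}
\item \emph{FKG.} For arbitrary fields, increasing functions have nonnegative covariance. Raising fields or conditioned spins increases the law stochastically, so the two laws have a monotone coupling.
\item \emph{Griffiths.} For nonnegative fields, the mean of each product of spins is nonnegative and non-decreasing in every coupling.
\item \emph{Four functions} \cite{AD}. For arbitrary fields and events $A,B$, we have $\PP(A)\PP(B)\le\PP(A\vee B)\PP(A\wedge B)$. Here $A\vee B$ and $A\wedge B$ consist of the coordinatewise maxima and minima of an element of $A$ and an element of $B$.
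\item \emph{GHS} \cite{GHS}. As long as all fields are nonnegative, $\Cov(\sigma_x,\sigma_y)$ is non-increasing in every field.
\item \emph{Ding--Song--Sun} \cite{DSS}. For arbitrary fields, $\Cov(\sigma_x,\sigma_y)$ is at most its value when all fields are zero.
\end{itemize}

For a chain at temperature $T$, let $G(x)$ be the increasing limit of $\int\sigma_0\sigma_x\,d\mu_\Lambda^0$ as $\Lambda\uparrow\ZZ$, computed with $H=0$.

\begin{theorem}[\cite{ABF,Si,DT,LM}]\label{thm:sharp}
We have $\sum_xG(x)<\infty$ if and only if $T>T_c$. The Gibbs measure is unique if $H\ne0$ or $T>T_c$.
\end{theorem}

We also use the random-cluster comparison \cite{ACCN}. Open each edge $\{x,y\}$ independently with probability $1-e^{-2J_{x-y}/T}$. At $H=0$, the magnetization $\lim_{\Delta\uparrow\ZZ}\int\sigma_0\,d\mu_\Delta^+$ is at most the probability that the open cluster of $0$ is infinite.

\subsection{H\"older potentials}\label{app:gibbs}

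The Gibbs measure of a H\"older potential gives positive mass to every admissible word and has the following distortion properties \cite{Bo,PP}.
\begin{itemize}
\item[(G1)] If two admissible words of the same length differ only within $2r+1$ consecutive positions, the ratio of their probabilities is bounded by a constant depending only on $\mu$ and $r$.
\item[(G2)] There are $C<\infty$ and $\theta\in(0,1)$ such that, if admissible words $u,u'$ agree in their last $m\ge1$ letters, then $\mu[uv]/\mu[u]\le e^{C\theta^m}\mu[u'v]/\mu[u']$ for every word $v$.
\end{itemize}
The first follows directly from the Gibbs property. For the second, take the normalized H\"older potential $\phi_0$ of $\mu$, and write $u=wz$ with $|z|=m$. Then
\[
\mu[wzv]=\int_{[zv]}\exp\sum_{s<|w|}\phi_0(\Phi^s(wx))\,d\mu(x).
\]
The exponent varies by $O(\theta^m)$ over $x\in[z]$. So $\mu[uv]/\mu[u]$ is within a factor $e^{O(\theta^m)}$ of $\mu[zv]/\mu[z]$, and the same holds for $u'$.

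\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma \ref{lem:notransition}]
The hypothesis is unchanged when $J$ is divided by $T$. It is therefore enough to show that percolation with edge probabilities $1-e^{-2J_{x-y}}$ has no infinite cluster at $0$.

Fix $L$. Let $C_x$ be the event that no open edge of length at most $L$ passes over the point $x+\frac12$. Its probability $p>0$ does not depend on $x$. If $|x-y|=d$, exactly $(n-d)_+$ edges of length $n$ pass over both $x+\frac12$ and $y+\frac12$. For $d<L$ this gives
\[
\frac{\PP(C_x\cap C_y)}{p^2}=\exp\Big(2\sum_{n=1}^L(n-d)_+J_n\Big)\le\exp\Big(2\sum_{m=d+1}^L\Jb(m)\Big)=:v_L(d).
\]
Since $\Jb(m)=o(1/m)$, we have $v_L(d)\le C(L/(d+1))^{1/2}$. Also $v_L(d)\to1$ uniformly over $d\ge\epsilon L$, for each $\epsilon>0$. Thus $N_L=\sum_{x=0}^{L-1}\one_{C_x}$ satisfies
\[
\limsup_{L\to\infty}\frac{\E N_L^2}{(\E N_L)^2}\le1+C'\sqrt\epsilon\qquad\text{for every }\epsilon>0.
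\]
By the Cauchy--Schwarz inequality, $\PP(N_L>0)\to1$. The same argument applies to $-L\le x\le-1$.

The probability that an open edge of length greater than $L$ has an endpoint in $[-L,L]$ is at most $4(2L+1)\Jb(L+1)$, which tends to zero. Hence, with probability tending to one, the cluster of $0$ is contained in $[-L,L]$.
\end{proof}

\end{document}
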